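\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,float,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{How Many Support Points Does It Take to Beat the\\ 2-Approximation for Wasserstein Barycenters?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Borgwardt showed that if discrete measures are supported on $n$ locations, then these locations also support a $2$-approximate Wasserstein barycenter. The same $n$ points work for all masses, all weights and any number of measures. We call such a support universal, and ask how large it has to be for a better factor. In arbitrary dimension, the known construction below factor $2$ uses on the order of $n^2$ points.

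We prove that, for every real $t>1$, every factor above $1+1/t$ is attained by $O(n^t)$ points that can be computed in polynomial time. This is sharp for $t=2,\frac32,\frac43,\dots$, where every factor below $1+1/t$ requires $\Omega(n^t)$ points. Thus the factor $2-\delta$ costs $n^{1+\delta+O(\delta^2)}$ points, and $2$ is the best factor for supports of almost linear size.

We also settle two further versions of the question. The best $m$-fold refinement of a grid has factor exactly $\sec^2(\pi/(2m+2))$ and is not equally spaced for $m\ge3$. For a fixed set of locations, the number of points needed for factor $1+\eps$ is determined, as $\eps\to0$, by the volume of a hyperbolic polytope.
\end{abstract}

\section{Introduction}

Wasserstein barycenters average probability measures by transporting their mass. They were introduced in \cite{ac} and are used in statistics, imaging and operations research. For measures $P_1,\dots,P_N$ on $\R^d$ and positive weights $\lambda_1,\dots,\lambda_N$ of sum $1$, a barycenter $\bar P$ is a probability measure that minimizes
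\[
\phi(P)=\sum_{i=1}^N\lambda_iW_2(P,P_i)^2 ,
\]
where $W_2$ denotes the quadratic Wasserstein distance. Throughout, the $P_i$ have finite support.

Once a finite set $S_0$ of possible support points is chosen, the best measure on $S_0$ is the solution of a linear program. Borgwardt \cite{b} proved that the union of the input supports is a choice of $S_0$ with a tight approximation factor of $2$. This choice uses nothing but the locations. It remains valid when masses or weights change, and when further measures on the same locations arrive. Many measures on a common set of locations is also the setting in which his method performs best. We ask how many points are needed to improve the factor while keeping this independence.

\subsection{Exact and approximate algorithms}

Discrete barycenters can be found through linear programs of exponential size \cite{abm,bp}. The problem is polynomial in fixed dimension \cite{ab1,wrk} and NP-hard in general \cite{ab2}. The supports found by the fixed-dimension algorithms depend on the masses and weights, and so do those of the fast approximations in \cite{l}.

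The closest work to ours is the approximation scheme of Wang and Xie \cite{wx}. For an integer $t$, they show that the averages of $t$ input points give factor $1+1/t$. For $n$ locations there are up to $\binom{n+t-1}{t}$ such averages, and $t=1$ is Borgwardt's support. The underlying sampling argument is known as Maurey's lemma \cite{p} and, in clustering, from \cite{iki}. It needs an integer number of samples, so its first improvement on the factor $2$ already has quadratic size. We are not aware of a published subquadratic construction below factor $2$ in arbitrary dimension, or of a published lower bound in this range.

The corresponding objects for $k$-means clustering are Matou\v{s}ek's approximate centroid sets \cite{m}; see \cite{cmsd,mmsw} for their use in LP-based algorithms. His sets have size linear in $n$, but exponential in $d$. For data on a grid and equal weights, an $N$ times finer grid contains an exact barycenter \cite{b,bp}. That support grows with the number of measures.

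\subsection{Contributions}

In Section \ref{sec:prelim}, we define universal supports and characterize them through centroids and variances. Section \ref{sec:main} contains our results.

First, we show that the integrality of $t$ is not needed. For every real $t>1$, there is a universal support of size $O(n^t)$ for any factor above $1+1/t$ (Algorithm \ref{alg}, Theorem \ref{thm:upper}, proof in Appendix \ref{app:upper}). The constant depends neither on the dimension nor on the distances between the locations. In the proof, a noisy observation of a centroid plays the role of a fractional number of samples.

Next, we give a matching lower bound for each $t=1+1/k$ with $k$ a positive integer (Theorem \ref{thm:lower}). For these exponents, $1+1/t$ is the exact threshold for supports of size $o(n^t)$. It follows that factor $2-\delta$ costs $n^{1+\delta+O(\delta^2)}$ points (Corollary \ref{cor}). In particular, Borgwardt's factor cannot be lowered by any constant with $n^{1+o(1)}$ points, wherever they are placed, while $n^{1.01}$ points are enough to lower it.

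Finally, we determine the best refinement of a grid (Theorem \ref{thm:grid}), and the asymptotic size of an optimal universal support for every fixed set of locations (Theorem \ref{thm:hyp}, proof in Appendix \ref{app:hyp}). In Section \ref{sec:scaling}, we evaluate the bounds and discuss what they mean for the size of the linear programs.

\section{Preliminaries}\label{sec:prelim}

Let $X\subset\R^d$ be a set of $n$ \emph{locations}. An \emph{instance on $X$} consists of any number $N$ of probability measures with $\supp(P_i)\subseteq X$ and any positive weights $\lambda_i$ of sum $1$. We write $|P_i|$ for the size of $\supp(P_i)$. All norms are Euclidean and all balls are closed.

\subsection{Linear programs and universal supports}

For a finite set $S_0\subset\R^d$, the minimum of $\phi$ over the measures on $S_0$ is the value of
\begin{equation}\label{lp}
\begin{aligned}
\min_{z,\;y\ge0}\quad&\sum_{i=1}^N\lambda_i\sum_{s\in S_0}\sum_{x\in\supp(P_i)}\|s-x\|^2y_{isx}\\
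\text{s.t.}\quad&\sum_xy_{isx}=z_s\quad\forall i,s,\qquad\sum_sy_{isx}=P_i(x)\quad\forall i,x.
\end{aligned}
\end{equation}
This LP has $|S_0|(1+\sum_i|P_i|)$ variables. It can be solved in strongly polynomial time \cite{t}, and an optimal vertex puts mass on at most $\sum_i|P_i|-N+1$ points \cite{b}.

\begin{definition}
A finite set $S_0$ is a \emph{$(1+\eps)$-universal support} for $X$ if the value of LP (\ref{lp}) is at most $(1+\eps)\phi(\bar P)$ for every instance on $X$. We denote the smallest size of such a set by $\tau(X,\eps)$. The maximum of $\tau(X,\eps)$ over all sets of at most $n$ locations, in all dimensions, is $\tau_n(\eps)$.
\end{definition}

In these terms, \cite{b} shows that $X$ is $2$-universal for itself, and \cite{wx} gives $\tau_n(1/t)\le n^t$ for integer $t$.

\subsection{Centroids and variances}

A probability measure $\mu$ of finite support has centroid $c(\mu)=\sum_x\mu(x)x$ and variance $v(\mu)=\sum_x\mu(x)\|x-c(\mu)\|^2$. For every $s\in\R^d$,
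\begin{equation}\label{eq:centroid}
\sum_x\mu(x)\|s-x\|^2=v(\mu)+\|s-c(\mu)\|^2 .
\end{equation}
The sufficiency in the following criterion is the argument of \cite[Theorem 1]{b} and \cite[Theorem 1]{wx}.

\begin{proposition}\label{prop:crit}
A set $S_0$ is $(1+\eps)$-universal for $X$ if and only if every probability measure $\mu$ on $X$ satisfies $\dist(c(\mu),S_0)^2\le\eps\,v(\mu)$.
\end{proposition}

\begin{proof}
For necessity, take the Dirac measures $\delta_x$, $x\in\supp(\mu)$, with weights $\mu(x)$. By Eq.~(\ref{eq:centroid}), we have $\phi(\bar P)=v(\mu)$, and the LP has value $v(\mu)+\dist(c(\mu),S_0)^2$.

For sufficiency, recall that each support point of a barycenter sends all of its mass to a single point $x_i$ of each $P_i$, and is the centroid of $\mu=\sum_i\lambda_i\delta_{x_i}$ \cite{abm,b}. Its cost per unit of mass is $v(\mu)$. Moving it to a nearest point of $S_0$ raises this cost to at most $(1+\eps)v(\mu)$. \qed
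\end{proof}

We say that $s$ \emph{serves} $\mu$ if $\|s-c(\mu)\|^2\le\eps v(\mu)$. An \emph{$\ell$-sample} is a measure $\frac1\ell\sum_{i=1}^\ell\delta_{x_i}$, where the $x_i$ need not be distinct. Each of its atoms has mass at least $1/\ell$, so
\begin{equation}\label{eq:atoms}
\|x-c(\mu)\|^2\le\ell\,v(\mu)\qquad\text{for every atom $x$ of an $\ell$-sample $\mu$.}
\end{equation}
We also use the standard formulas for the mean and variance of a random sample.

\begin{proposition}\label{prop:sample}
If $\mu'$ is the $\ell$-sample formed by $\ell$ independent draws from $\mu$, then $\E\|c(\mu')-c(\mu)\|^2=v(\mu)/\ell$ and $\E\,v(\mu')=(1-1/\ell)\,v(\mu)$.
\end{proposition}

\section{Main Results}\label{sec:main}

We begin with bounds that hold in all dimensions, and then turn to grids and to fixed sets of locations.

\subsection{Universal supports for every real exponent}

\begin{theorem}\label{thm:upper}
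Let $t>1$ be real and let $\eps>1/t$. There is a constant $C=C(t,\eps)$ such that every set $X$ of $n$ locations, in any dimension, has a $(1+\eps)$-universal support of size at most $Cn^t$. For fixed $t,\eps$ and rational $X$, Algorithm \ref{alg} computes one in polynomial time.
\end{theorem}

The algorithm treats one order of magnitude of the variance at a time. For a finite set $Y$ and $h>0$, let
\[
K_\ell(Y,h)=\{c(\mu):\ \mu\text{ is an $\ell$-sample on $Y$ with }v(\mu)\le h^2\}.
\]
The parameters $\rho,\eta,\ell,\ell'$ depend only on $t$ and $\eps$, and are chosen in Appendix \ref{app:upper}. The number $\rho$ lies between $t^{-1/2}$ and $\eps^{1/2}$, $\eta$ is small, and $\ell,\ell'$ are large integers.

\begin{algorithm}[H]
\textbf{Input:} locations $X\subset\R^d$. Write $h_j=(1+\eta)^j$ for $j\in\mathbb Z$.
\begin{enumerate}
\item \textbf{(Thin out $X$ at each scale)} For large $j$, let $X_j$ consist of one fixed location. For descending $j$, extend $X_{j+1}$ to an inclusion-maximal set $X_j\subseteq X$ whose pairwise distances exceed $\eta h_j$.
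\item \textbf{(Discard isolated points)} Let $Y_j$ be the set of points of $X_j$ that have another point of $X_j$ within distance $4\ell h_j$.
\item \textbf{(Cover the centroids)} For each $j$ with $Y_j\ne\emptyset$, cover $K_\ell(Y_j,h_{j+1})$ by balls of radius $\rho h_{j+1}$ centered at averages of $\ell'$ points of $Y_j$. In each round, pick such a ball with the largest number of uncovered points.
\item \textbf{(Combine)} Return the set $S_0$ formed by $X$ and all chosen centers.
\end{enumerate}
\caption{Universal support of size $O(n^t)$}\label{alg}
\end{algorithm}

Steps 1 and 2 use a standard hierarchy of nets, as in \cite{hm}, to achieve $\sum_j|Y_j|=O(n)$. The main task is to bound the number of rounds in Step 3. This rests on the following lemma.

\begin{lemma}\label{lem:heavy}
Fix $\ell\ge1$, $t>1$ and $\rho>t^{-1/2}$. There is a constant $C_0$ such that, for every finite set $Y$ in any dimension, every $h>0$ and every probability measure $Q$ on $K_\ell(Y,h)$, some ball of radius $\rho h$ has $Q$-mass at least $1/(C_0|Y|^t)$.
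\end{lemma}

The idea is as follows. Draw a centroid $c$ from $Q$, and then draw one location $x$ from an $\ell$-sample that defines $c$. The location carries at most $\ln|Y|$ units of information. We spend the remaining $(t-1)\ln|Y|$ units on an observation of $c$ under Gaussian noise. For such an observation, information is an integral of the squared estimation error \cite{gsv,v}. A single inequality therefore bounds both the information and the error, and a change of measure turns the two bounds into a heavy ball.

Gaussian observations have been used in \cite{em,e} to decompose a measure into pieces of small covariance. The additional ingredient here is to couple them with the exact sample $x$, which limits the entropy and also serves as an unbiased estimate of $c$.

\subsection{A matching lower bound}

Our examples are the indicator vectors of $k$-element sets. Such configurations also appear in hardness proofs for clustering \cite{ckl}.

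\begin{theorem}\label{thm:lower}
Let $k\ge1$ be an integer, $t=1+1/k$ and $0\le\eps<1/t$. For $d>k$, let $X\subset\{0,1\}^d$ consist of the $n=\binom dk$ vectors with exactly $k$ ones. Then
\[
\tau(X,\eps)\ \ge\ (1-\eps t)\binom d{k+1}.
\]
Consequently, $\tau_n(\eps)=\Omega(n^t)$.
\end{theorem}

\begin{proof}
For a set $A$ of $k+1$ coordinates, let $\mu_A$ be uniform on the indicator vectors of the $k$-element subsets of $A$. Each coordinate in $A$ equals $1$ with probability $k/(k+1)=1/t$. Hence
\[
c(\mu_A)=\frac1t\,\mathbf 1_A,\qquad v(\mu_A)=(k+1)\cdot\frac{k}{(k+1)^2}=\frac1t .
\]
Two different centroids have squared distance at least $2/t^2$. Suppose that a point $s$ serves $L$ of these measures, with centroids $c_1,\dots,c_L$. By Eq.~(\ref{eq:centroid}) for the uniform measure on the $c_i$,
\[
\frac\eps t\ \ge\ \frac1L\sum_i\|s-c_i\|^2\ \ge\ \frac1{2L^2}\sum_{i,j}\|c_i-c_j\|^2\ \ge\ \frac1{t^2}\Big(1-\frac1L\Big).
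\]
So $L\le1/(1-\eps t)$. By Proposition \ref{prop:crit}, all $\binom d{k+1}$ measures have to be served, which gives the first claim. For the second, take the largest $d$ with $\binom dk\le n$. \qed
\end{proof}

The bound uses only instances of $N=k+1$ measures with equal weights. It remains valid if we also require $\supp(P_i)=X$ for all $i$, because both $\phi(\bar P)$ and the value of LP (\ref{lp}) are continuous in the masses. Thus it applies to every rule that chooses $S_0$ from the supports and the weights.

Randomization does not change the order either. Suppose that a random $S_0$ has expected factor at most $1+\eps$ on each instance, and let $\eps<\eps'<1/t$. By Markov's inequality, each $\mu_A$ is served for $\eps'$ with probability at least $1-\eps/\eps'$. The same count then gives $\E|S_0|=\Omega(n^t)$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Let $t=1+1/k$ for an integer $k\ge1$. Then $\tau_n(\eps)=o(n^t)$ for $\eps>1/t$, and $\tau_n(\eps)=\Omega(n^t)$ for $\eps<1/t$.
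\item[(b)] For fixed $\delta\in(0,1)$, the worst-case size $\tau_n(1-\delta)$ of a $(2-\delta)$-universal support is $\Omega(n^{1+\delta})$ and at most $n^{1/(1-\delta)+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem \ref{thm:upper} with an exponent slightly below $t$, and Theorem \ref{thm:lower}. For (b), apply Theorem \ref{thm:upper} with any $t>1/(1-\delta)$, and Theorem \ref{thm:lower} with $k=\lfloor1/\delta\rfloor$. This $k$ satisfies $1-\delta<k/(k+1)$ and $1/k\ge\delta$. \qed
\end{proof}

An approximate centroid set in the sense of \cite{mmsw} has to serve the uniform measures on all subsets of $X$. Since the $\mu_A$ are of this type, Corollary \ref{cor} holds for candidate centers in $k$-means clustering as well.

\subsection{The best refinement of a grid}

A \emph{grid} is a product of $d$ finite subsets of $\R$, each with at least two points. An \emph{$m$-fold refinement} inserts $m-1$ points between any two consecutive points of each factor, and takes the product. We describe the points in such a gap after an affine map of the gap onto $[-1,1]$.

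\begin{theorem}\label{thm:grid}
Let $X$ be a grid, $m\ge1$ and $\alpha=\pi/(2m+2)$. The smallest factor for which some $m$-fold refinement is universal for $X$ equals $\sec^2\alpha$. It is attained by using, in every gap, the points
\begin{equation}\label{eq:nodes}
s_j=\frac{\cos((2j+1)\alpha)}{\cos\alpha},\qquad j=0,\dots,m.
\end{equation}
For the equally spaced refinement, the smallest factor is $1+1/(2m-1)$.
\end{theorem}

Note that $s_0=1$ and $s_m=-1$. The $s_j$ are the extended Chebyshev nodes of polynomial interpolation, and $m=1$ recovers the factor $2$.

\begin{proof}
Variances and squared distances to a product set are sums over the coordinates, and a measure on $X$ may vary in one coordinate only. By Proposition \ref{prop:crit}, it thus suffices to treat $d=1$.

Let $c(\mu)=\cos\omega$, with $\omega\in[0,\pi]$, lie in the gap $[-1,1]$. As $\mu$ has no mass in the interior of the gap, $v(\mu)\ge1-\cos^2\omega=\sin^2\omega$. Equality holds for the measure on $\{-1,1\}$ with this centroid. Write $\eps=\tan^2\beta$ with $\beta\in[0,\pi/2)$. A refinement is therefore $(1+\eps)$-universal if and only if, for every gap and every $\omega$, one of the $m+1$ points $s$ in the closed gap satisfies $|s-\cos\omega|\le\tan\beta\sin\omega$.

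Write $s\cos\beta=\cos\psi$ with $\psi\in[\beta,\pi-\beta]$. The last inequality becomes
\[
\cos(\omega+\beta)\le\cos\psi\le\cos(\omega-\beta).
\]
The right part says $|\omega-\beta|\le\psi$. Since $\psi\ge\beta$, this means $\omega\le\psi+\beta$. Replacing $(\omega,\psi)$ by $(\pi-\omega,\pi-\psi)$ shows that the left part means $\omega\ge\psi-\beta$. So the condition is that $m+1$ intervals $[\psi-\beta,\psi+\beta]$ cover $[0,\pi]$. This forces $\beta\ge\alpha$, and for $\beta=\alpha$ it holds with $\psi=(2j+1)\alpha$. Finally, $1+\tan^2\alpha=\sec^2\alpha$.

For equal spacing, we have to maximize $\dist(c,S_0)^2/(1-c^2)$ over $c\in(-1,1)$. If $|c|\le1-1/m$, the numerator is at most $1/m^2$ and the denominator is at least $(2m-1)/m^2$. If $|c|\ge1-1/m$, the ratio is $(1-|c|)/(1+|c|)$. In both cases it is at most $1/(2m-1)$, with equality at $|c|=1-1/m$. \qed
\end{proof}

\subsection{Fixed locations and hyperbolic volume}

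The number $\pi$ in Theorem \ref{thm:grid} is the area of an ideal hyperbolic triangle, and this observation extends to all sets of locations. Consider the half-space $\{(c,h):c\in\R^d,\ h>0\}$ as a model of $(d+1)$-dimensional hyperbolic space, with volume element $h^{-d-1}\,dc\,dh$. Its ideal boundary is $\R^d\cup\{\infty\}$. Let $H(X)$ be the hyperbolic convex hull of $X\cup\{\infty\}$. This ideal polytope is classically associated with the Delaunay subdivision of $X$; see \cite{r}.

We denote by $\kappa_d$ the volume of the unit ball in $\R^d$, and by $\vartheta_d$ the least density of a covering of $\R^d$ by equal balls.

\begin{theorem}\label{thm:hyp}
Let $X$ be a finite set that affinely spans $\R^d$. Then
\[
\lim_{\eps\to0}\ \eps^{d/2}\,\tau(X,\eps)=\frac{d\,\vartheta_d}{\kappa_d}\,\vol_{\mathrm{hyp}}H(X).
\]
\end{theorem}

\begin{example}\label{ex}
For $d=1$, the polygon $H(X)$ consists of $n-1$ ideal triangles. Hence $\tau(X,\eps)\sim(n-1)\pi/(2\sqrt\eps)$, in agreement with Theorem \ref{thm:grid}.

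For a planar grid of squares, the part of $H(X)$ above each square is half of a regular ideal octahedron and has volume $1.8319\ldots$. With $\vartheta_2=2\pi/\sqrt{27}$, an optimal support has asymptotically $1.410\ldots/\eps$ points per square. The best refinement has $\pi^2/(4\eps)=2.467\ldots/\eps$, and the equally spaced one has $1/(4\eps^2)$. \qed
\end{example}

\section{Sample Values and Scaling}\label{sec:scaling}

The numbers in this section are evaluations of the theorems; we report no experiments.

\subsubsection{Scaling for grid-structured data.}
Table \ref{tab} compares the two refinements in Theorem \ref{thm:grid}. To guarantee an error of at most $1\%$ for all $N$ and all weights, equal spacing needs $m=51$, whereas the points in Eq.~(\ref{eq:nodes}) need $m=15$. For the $16\times16$ images used in \cite{b}, these are $586756$ and $51076$ possible support points. The number of variables in LP (\ref{lp}) drops in the same proportion.

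\begin{table}
\centering
\begin{tabular}{l|c|c|c|c|c|c}
$m$&1&2&3&4&8&16\\\hline
equal spacing&\ 2\ &\ 1.333\ &\ 1.200\ &\ 1.143\ &\ 1.067\ &\ 1.032\\
best spacing&2&1.333&1.172&1.106&1.031&1.009
\end{tabular}
\medskip
\caption{Worst-case factors of $m$-fold refinements, in any dimension.}\label{tab}
\end{table}

\subsubsection{Scaling in arbitrary dimension.}
Suppose that all $N$ measures use the same $n$ locations. The LP for factor $2$ has on the order of $Nn^2$ variables, and the LP over all midpoints has up to order $Nn^3$. Theorem \ref{thm:upper} fills in the range between them. Any factor above $1.9$, $1.75$ or $5/3$ is attained with $O(Nn^{19/9})$, $O(Nn^{7/3})$ or $O(Nn^{5/2})$ variables, respectively. By Theorem \ref{thm:lower}, any factor below these values needs at least this order in the worst case.

Algorithm \ref{alg} runs once per set of locations, independently of $N$. However, the degree of its running time is large, and for a single instance of moderate size it is slower than using all midpoints. Theorem \ref{thm:upper} is foremost a statement about how small the LP can be. We leave open whether such supports can be built in time close to their size, and whether $1+1/t$ is also the threshold for the values $t\in(1,2)$ that are not of the form $1+1/k$.

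\begin{thebibliography}{99}
\bibitem{ac} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{ab1} J. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters can be computed in polynomial time in fixed dimension. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{ab2} J. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.} 4, 2022.
\bibitem{abm} E. Anderes, S. Borgwardt and J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. \emph{Math. Methods Oper. Res.} 84, 2016.
\bibitem{b} S. Borgwardt. An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. arXiv:1704.05491.
\bibitem{bp} S. Borgwardt and S. Patterson. Improved linear programs for discrete barycenters. \emph{INFORMS J. Optim.} 2, 2020.
\bibitem{cmsd} K. Cheng, G. Mo, S. Song and H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974.
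\bibitem{ckl} V. Cohen-Addad, Karthik C. S. and E. Lee. Johnson coverage hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. \emph{SODA}, 2022.
\bibitem{em} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory} 68, 2022.
\bibitem{e} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{gl} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{hm} S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.} 35, 2006.
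\bibitem{iki} M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{SoCG}, 1994.
\bibitem{l} J. von Lindheim. Simple approximative algorithms for free-support Wasserstein barycenters. \emph{Comput. Optim. Appl.} 85, 2023.
\bibitem{mmsw} K. Makarychev, Y. Makarychev, M. Sviridenko and J. Ward. A bi-criteria approximation algorithm for $k$ means. arXiv:1507.04227.
\bibitem{m} J. Matou\v{s}ek. On approximate geometric $k$-clustering. \emph{Discrete Comput. Geom.} 24, 2000.
\bibitem{p} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{r} I. Rivin. Euclidean structures on simplicial surfaces and hyperbolic volume. \emph{Ann. of Math.} 139, 1994.
\bibitem{t} \'E. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.} 34, 1986.
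\bibitem{v} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{wx} J. Wang and W. Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607.
\bibitem{wrk} A. W\"arns\"ater, A. Ringh and J. Karlsson. A geometric algorithm for free-support Wasserstein barycenters of discrete measures. arXiv:2612.28705.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proofs of Lemma \ref{lem:heavy} and Theorem \ref{thm:upper}}\label{app:upper}

Let $G$ be a standard Gaussian vector in $\R^d$ with density $g$. For a probability measure $\nu$ of finite support and $u\ge0$, define
\[
p_u^\nu(z)=\sum_y\nu(y)\,g(z-\sqrt u\,y),\qquad
\hat c_u^{\,\nu}(z)=\frac1{p_u^\nu(z)}\sum_y\nu(y)\,g(z-\sqrt u\,y)\,y .
\]
If $y$ has law $\nu$, these are the density of $\sqrt u\,y+G$ and the conditional mean of $y$ given this observation. For a point $c\in\R^d$, let
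\[
Z_u=\sqrt u\,c+G,\qquad
\iota_u^\nu=\ln\frac{g(Z_u-\sqrt u\,c)}{p_u^\nu(Z_u)},\qquad
f^\nu(c,u)=\E_G\,\iota_u^\nu .
\]
The identity in the next lemma is a case of Verd\'u's formula \cite{v}. We include its short proof.

\begin{lemma}\label{lem:mmse}
For all $U\ge0$,
\[
f^\nu(c,U)=\frac12\int_0^U\E_G\|\hat c_u^{\,\nu}(Z_u)-c\|^2\,du .
\]
In particular, $f^\nu(c,\cdot)$ is nonnegative and nondecreasing. If all atoms of $\nu$ lie within distance $R$ of $c$, then $\iota_u^\nu$ has variance at most $uR^2$.
\end{lemma}

\begin{proof}
Translate so that $c=0$. Then
\[
\iota_u^\nu=-\ln\sum_y\nu(y)\exp\big(\sqrt u\,G^Ty-u\|y\|^2/2\big).
\]
Let $\langle\cdot\rangle$ denote the average over $y$ with weights proportional to the terms of this sum, so that $\langle y\rangle=\hat c_u^{\,\nu}(Z_u)$. For $u>0$,
\[
\partial_u\iota_u^\nu=\tfrac12\langle\|y\|^2\rangle-\frac{G^T\langle y\rangle}{2\sqrt u}.
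\]
Gaussian integration by parts gives $\E\,G^T\langle y\rangle=\sqrt u\,\E\big(\langle\|y\|^2\rangle-\|\langle y\rangle\|^2\big)$. Hence $\partial_uf^\nu=\frac12\E\|\langle y\rangle\|^2$, and the identity follows from $f^\nu(c,0)=0$. The gradient of $\iota_u^\nu$ with respect to $G$ is $-\sqrt u\,\langle y\rangle$. Its norm is at most $\sqrt u\,R$, so the Gaussian Poincar\'e inequality gives the variance bound. \qed
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:heavy}.}
Scale so that $h=1$, and let $M=|Y|$. The case $M=1$ is trivial, so let $M\ge2$. Since $1/t<\min\{1,\rho^2\}$, we can fix $a\in(1/t,1)$ and $\theta>1$ with
\begin{equation}\label{eq:par}
\theta^2a\le\rho^2\qquad\text{and}\qquad1+\theta\,\frac{1-a}a<t .
\end{equation}
Set $U=2(1-a)a^{-2}\ln M$.

For each $c\in K_\ell(Y,1)$, fix an $\ell$-sample $\mu_c$ on $Y$ with centroid $c$ and variance at most $1$. Draw $c$ from $Q$, then $x$ from $\mu_c$, and draw $G$ independently of both. By construction and by Eq.~(\ref{eq:atoms}),
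\begin{equation}\label{eq:unbiased}
\E[x\mid c]=c,\qquad\E\|x-c\|^2\le1,\qquad\|x-c\|\le\sqrt\ell .
\end{equation}
Let $w$ be the law of $x$. For $w(x)>0$, let $Q_x$ be the conditional law of $c$ given $x$. Note that $w(x)Q_x\le Q$.

\medskip\noindent\textbf{Step 1: a bound on the information.}
Let $A=\E f^{Q_x}(c,U)$ and $B=\E f^Q(c,U)$. From $p_U^Q\ge w(x)\,p_U^{Q_x}$, we obtain
\begin{equation}\label{eq:AB}
B\le A+\E\ln\frac1{w(x)}\le A+\ln M .
\end{equation}
The vector $\hat c_u^{\,Q_x}(Z_u)$ is the conditional mean of $c$ given $(x,Z_u)$. Its mean squared error is thus at most that of $ax+(1-a)\,\hat c_u^{\,Q}(Z_u)$. The error $x-c$ has conditional mean zero given $(c,G)$, so it is uncorrelated with $\hat c_u^{\,Q}(Z_u)-c$. By Eq.~(\ref{eq:unbiased}),
\[
\E\|\hat c_u^{\,Q_x}(Z_u)-c\|^2\le a^2+(1-a)^2\,\E\|\hat c_u^{\,Q}(Z_u)-c\|^2 .
\]
We integrate over $u\in[0,U]$ and apply Lemma \ref{lem:mmse} and Eq.~(\ref{eq:AB}). This gives
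\[
A\le\frac{a^2U}2+(1-a)^2(A+\ln M).
\]
Since $a^2U/2=(1-a)\ln M$, this rearranges to $a(2-a)A\le(1-a)(2-a)\ln M$. Therefore
\begin{equation}\label{eq:A}
A\le\frac{1-a}a\ln M=\frac{aU}2 .
\end{equation}

\noindent\textbf{Step 2: small error and small information occur together.}
Now let $u$ be uniform on $[0,U]$ and independent of $(c,x,G)$. Put $q=1-1/\theta$. Call the pair $(c,x)$ \emph{good} if $f^{Q_x}(c,U)\le\theta aU/2$. By Eq.~(\ref{eq:A}) and Markov's inequality, the pair is good with probability at least $q$.

Condition on a good pair. By Lemma \ref{lem:mmse}, the squared error $D=\|\hat c_u^{\,Q_x}(Z_u)-c\|^2$ has mean $\frac2Uf^{Q_x}(c,U)\le\theta a$. So $D\le\theta^2a\le\rho^2$ holds with probability at least $q$.

By Eq.~(\ref{eq:unbiased}), the atoms of $Q_x$ lie within distance $\sqrt\ell$ of $x$, and hence within $2\sqrt\ell$ of $c$. For each value of $u$, Lemma \ref{lem:mmse} shows that $\iota_u^{Q_x}$ has mean at most $\theta aU/2$ and variance at most $4\ell U$. By Chebyshev's inequality, it exceeds
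\[
\Lambda=\frac{\theta aU}2+\sqrt{8\ell U/q}
\]
with probability at most $q/2$. Removing the conditioning, we see that the event
\[
\mathcal E=\{D\le\rho^2\ \text{ and }\ \iota_u^{Q_x}\le\Lambda\}
\]
has probability at least $q^2/2$.

\medskip\noindent\textbf{Step 3: a change of measure.}
Let $\beta$ be the largest $Q$-mass of a ball of radius $\rho$. We regard $\mathcal E$ as a set of tuples $(c,x,u,z)$ with $z=Z_u$. On $\mathcal E$, we have $g(z-\sqrt u\,c)\le e^\Lambda p_u^{Q_x}(z)$. Moreover, $c$ lies in the ball of radius $\rho$ around $\hat c_u^{\,Q_x}(z)$, and this ball depends only on $(x,u,z)$. Using $w(x)Q_x\le Q$, we get
\begin{align*}
\frac{q^2}2&\le\sum_{x\in\supp(w)}\frac1U\int_0^U\!\!\int_{\R^d}\sum_cw(x)Q_x(c)\,g(z-\sqrt u\,c)\,\mathbf 1_{\mathcal E}\;dz\,du\\
&\le\sum_{x\in\supp(w)}\frac1U\int_0^U\!\!\int_{\R^d}\beta\,e^\Lambda p_u^{Q_x}(z)\;dz\,du\ \le\ \beta Me^\Lambda .
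\end{align*}
Finally, $Me^\Lambda=M^{1+\theta(1-a)/a}\exp\big(O(\sqrt{\ln M})\big)$, which is $O(M^t)$ by Eq.~(\ref{eq:par}). All constants depend only on $\ell$, $t$ and $\rho$. \qed

\medskip
Next, we bound the number of greedy rounds at one scale.

\begin{lemma}\label{lem:greedy}
Fix $\ell\ge1$, $t>1$ and $\rho>t^{-1/2}$. There are constants $\ell'$ and $C_1$ such that, for all $Y$ and $h$, the greedy method covers $K_\ell(Y,h)$ with at most $C_1|Y|^t$ balls of radius $\rho h$ centered at averages of $\ell'$ points of $Y$.
\end{lemma}

\begin{proof}
Choose $t_0\in(1,t)$, $\rho_0>t_0^{-1/2}$ and an integer $r$ with $\rho_0(1+r^{-1/2})\le\rho$. Let $\ell'=r\ell$ and $M=|Y|$.

Let $F\ne\emptyset$ be the set of uncovered points in some round. We apply Lemma \ref{lem:heavy}, with $t_0$ and $\rho_0$, to the uniform measure on $F$. It gives a point $s$ and a set $F'\subseteq F$ with $|F'|\ge|F|/(C_0M^{t_0})$ whose points lie within $\rho_0h$ of $s$. Projecting $s$ onto $\conv F'$ does not increase these distances. So we may assume that $s$ is the centroid of a measure on $F'$, whose variance is then at most $\rho_0^2h^2$.

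By Proposition \ref{prop:sample}, some average of $r$ points of $F'$ lies within $\rho_0h/\sqrt r$ of $s$. It is an average of $\ell'$ points of $Y$, and the ball of radius $\rho h$ around it contains $F'$. Thus every round covers at least a fraction $1/(C_0M^{t_0})$ of the remaining points. There are at most $M^\ell$ points at the start, so the number of rounds is at most $1+C_0M^{t_0}\ell\ln M=O(M^t)$. \qed
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:upper}.}
As $\eps>1/t$, there are rational numbers $\rho>t^{-1/2}$ and $\eta\in(0,1)$, and an integer $\ell$, such that
\[
\gamma+\ell^{-1/2}\le\sqrt\eps,\qquad\text{where }\gamma=\eta(1+\eta)+\rho(1+\eta)^2 .
\]
Take $\ell'$ from Lemma \ref{lem:greedy}, and let $S_0$ be the output of Algorithm \ref{alg}.

First, we show that every $\ell$-sample $\mu$ on $X$ satisfies
\begin{equation}\label{eq:samples}
\dist(c(\mu),S_0)\le\gamma\sqrt{v(\mu)} .
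\end{equation}
If $v(\mu)=0$, then $c(\mu)\in X\subseteq S_0$. Otherwise, choose $j$ with $h_{j-1}<\sqrt{v(\mu)}\le h_j$. By maximality of $X_j$, we can move each atom of $\mu$ by at most $\eta h_j$ to a point of $X_j$. The resulting $\ell$-sample $\tilde\mu$ satisfies $\|c(\tilde\mu)-c(\mu)\|\le\eta h_j$. By Eq.~(\ref{eq:centroid}) and Minkowski's inequality, $\sqrt{v(\tilde\mu)}\le h_j+\eta h_j=h_{j+1}$.

If $\tilde\mu$ has a single atom, then $c(\tilde\mu)\in X\subseteq S_0$. If it has several, then by Eq.~(\ref{eq:atoms}) their pairwise distances are at most $2(\sqrt\ell+\eta)h_j\le4\ell h_j$. So they all lie in $Y_j$, and $c(\tilde\mu)\in K_\ell(Y_j,h_{j+1})$. In both cases $\dist(c(\mu),S_0)\le\eta h_j+\rho h_{j+1}=\gamma h_{j-1}$, which proves Eq.~(\ref{eq:samples}).

Now let $\mu$ be any probability measure on $X$, and let $\mu'$ be a random $\ell$-sample from $\mu$. Eq.~(\ref{eq:samples}), Jensen's inequality and Proposition \ref{prop:sample} give
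\[
\dist(c(\mu),S_0)\le\E\|c(\mu)-c(\mu')\|+\gamma\,\E\sqrt{v(\mu')}\le(\ell^{-1/2}+\gamma)\sqrt{v(\mu)}\le\sqrt{\eps\,v(\mu)} .
\]
By Proposition \ref{prop:crit}, $S_0$ is $(1+\eps)$-universal.

Second, we bound $|S_0|$. Fix an integer $J$ with $\eta(1+\eta)^J\ge8\ell$. Then the pairwise distances in $X_{j+J}$ exceed $8\ell h_j$. Assign to each point of $Y_j\cap X_{j+J}$ another point of $X_j$ within distance $4\ell h_j$. This map is injective and takes values in $X_j\setminus X_{j+J}$. The other points of $Y_j$ lie in $X_j\setminus X_{j+J}$ themselves. Hence $|Y_j|\le2(|X_j|-|X_{j+J}|)$, and summation over $j$ gives $\sum_j|Y_j|\le2Jn$. By Lemma \ref{lem:greedy} and $t>1$,
\[
|S_0|\le n+C_1\sum_j|Y_j|^t\le n+C_1(2Jn)^t .
\]

Finally, $Y_j$ is empty unless $\eta h_j$ is below the diameter of $X$ and $4\ell h_j$ is at least the smallest distance in $X$. The number of such $j$, and the bit size of the corresponding $h_j$, are polynomial in the bit size of $X$. Each greedy round compares at most $n^{\ell'}$ centers with at most $n^\ell$ points, using squared distances between rational vectors of polynomial bit size. So the algorithm runs in polynomial time. \qed

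\section{Proof of Theorem \ref{thm:hyp}}\label{app:hyp}

For $c$ in the polytope $K=\conv X$, let $V(c)$ be the least variance of a measure on $X$ with centroid $c$. We say that $s$ serves $c$ if $\|s-c\|^2\le\eps V(c)$. By Proposition \ref{prop:crit}, $\tau(X,\eps)$ is the least number of points that serve all of $K$. We have
\[
V(c)+\|c\|^2=\min\Big\{\sum_x\mu(x)\|x\|^2:\ c(\mu)=c\Big\}.
\]
The right-hand side is the piecewise affine function whose graph is the lower convex hull of the points $(x,\|x\|^2)$, $x\in X$. So $V$ is continuous on $K$. It is positive outside of $X$, because $V(c)\ge\dist(c,X)^2$.

\medskip\noindent\textbf{Step 1: the volume.}
The map $(c,h)\mapsto(c,\|c\|^2+h^2)$ takes the half-space model to the projective model above the paraboloid. There, hyperbolic convexity is ordinary convexity, and $\infty$ is the vertical direction. Hence $H(X)$ corresponds to the region above the lower convex hull just described, that is,
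\[
H(X)=\{(c,h):\ c\in K,\ h>0,\ h^2\ge V(c)\}.
\]
Integrating $h^{-d-1}$ over $h$ gives
\[
d\cdot\vol_{\mathrm{hyp}}H(X)=\int_KV(c)^{-d/2}\,dc=:I .
\]
It remains to prove $\eps^{d/2}\tau(X,\eps)\to\vartheta_dI/\kappa_d$.

\medskip\noindent\textbf{Step 2: neighborhoods of the locations.}
Let $b$ be the smallest distance in $X$, let $x\in X$, and let $c\in K$ satisfy $\|c-x\|\le b/2$. Every $y\in X$ has $\|y-x\|^2\ge b\|y-x\|$. So every $\mu$ with centroid $c$ satisfies
\[
v(\mu)=\sum_y\mu(y)\|y-x\|^2-\|c-x\|^2\ge b\|c-x\|-\|c-x\|^2\ge\frac b2\|c-x\| .
\]
Thus $V(c)\ge b\|c-x\|/2$. In particular, $I$ is finite.

Let $\eps\le1$ and $0<\delta\le b/2$. The point $x$ serves all $c\in K$ with $\|c-x\|\le\eps b/2$. For $\eps b/2<R\le\delta$, we have $V\ge bR/4$ on the shell $R/2<\|c-x\|\le R$. This shell is served by the centers of any cover by balls of radius $\sqrt{\eps bR}/2$. By the usual volume bound,
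\[
\big(1+4\sqrt{R/(\eps b)}\big)^d\le6^d\,(R/(\eps b))^{d/2}
\]
balls suffice. We sum over $R=\delta,\delta/2,\dots$ and over $x$. The points of $K$ within distance $\delta$ of $X$ are then served by at most $n+C_2(\delta/\eps)^{d/2}$ points, where $C_2$ depends only on $X$.

\medskip\noindent\textbf{Step 3: the remaining part.}
We use the following classical fact; see \cite[Section 10]{gl}. If $A\subset\R^d$ is compact and Jordan measurable, then the least number $\mathcal N(A,R)$ of balls of radius $R$ that cover $A$ satisfies
\begin{equation}\label{eq:cover}
\lim_{R\to0}R^d\,\mathcal N(A,R)=\frac{\vartheta_d}{\kappa_d}\vol(A).
\end{equation}

Fix $\delta\in(0,b/2]$. On the set $\{c\in K:\dist(c,X)\ge\delta\}$, the function $V^{-d/2}$ is uniformly continuous. A sufficiently fine grid therefore cuts this set into compact, Jordan measurable pieces $A_i$ with $\sum_i\vol(A_i)(\min_{A_i}V)^{-d/2}\le I+\delta$. Cover each $A_i$ by balls of radius $(\eps\min_{A_i}V)^{1/2}$. Their centers serve $A_i$, so Eq.~(\ref{eq:cover}) and Step 2 give
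\[
\limsup_{\eps\to0}\ \eps^{d/2}\tau(X,\eps)\le\frac{\vartheta_d}{\kappa_d}(I+\delta)+C_2\delta^{d/2}.
\]

Conversely, choose finitely many pairwise disjoint closed cubes $B_i\subset K\setminus X$ with $\sum_i\vol(B_i)(\max_{B_i}V)^{-d/2}\ge I-\delta$. As $V$ is bounded, for small $\eps$ no point serves points of two different cubes. The points that serve $B_i$ are the centers of a cover of $B_i$ by balls of radius $(\eps\max_{B_i}V)^{1/2}$. By Eq.~(\ref{eq:cover}),
\[
\liminf_{\eps\to0}\ \eps^{d/2}\tau(X,\eps)\ge\frac{\vartheta_d}{\kappa_d}(I-\delta).
\]
Letting $\delta\to0$ completes the proof. \qed

\end{document}
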